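# Disentangled Features Do Not Lift the Curse of Dimensionality: Bandit Superprocesses Are EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

People routinely divide their effort between projects that share nothing but the time they consume. The standard model of such multitasking is the bandit superprocess: there are $k$ independent Markov decision processes (MDPs), and each step advances one of them while the others stay frozen. If every MDP has one action per state, the Gittins index solves the problem in polynomial time. We determine the complexity of the general problem, which dates from 1973. It is EXPTIME-complete for every fixed discount factor, even when each MDP has a constant number of states and two actions per state. For every sufficiently large fixed number $n$ of states, finding an optimal action takes deterministic time $n^{\Theta(k)}$. This bound is unconditional, so dynamic programming on the joint state space is optimal up to a constant in the exponent. When the discount factor is part of the input, even computing $O(k)$ bits of the value is EXPTIME-hard. The proof uses independent controllability and a binning of the reward range to make optimal policies obey the rules of a game between the MDPs.

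## 1 Introduction

An agent that can change one aspect of its world without disturbing the others seems to have an easy life. It can study each aspect separately, acquire a few skills for it, and combine those skills when a task arrives. Grimm et al. (2019) make this precise for conjunctions of goals. With $k$ independently controllable features, each cut into $m$ bins, $km$ policies suffice to achieve $(m+1)^k$ tasks. The index theorem of Gittins (1979) has a similar message. If each feature is a Markov chain that moves only when the agent works on it, one number per feature determines optimal behaviour.

It is natural to ask whether optimal behaviour stays computable when the agent also has choices within each feature. This is the *bandit superprocess* of Nash (1973). Index rules can fail for it, but their failure leaves room for other efficient algorithms. Hadfield-Menell and Russell (2015) pointed out how little was known about the problem computationally. The usual proofs of intractability for factored MDPs let one variable read another, and here neither the transitions nor the rewards allow that.

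Our first step resembles the *off-diagonal trick* of Grimm et al. Acting on one feature leaves the contributions of all the others fixed, so a joint action value reduces to a term about one feature. We use a similar reduction for a potential function due to Whittle (1980). The loss of an action then becomes the average of a one-feature function against a distribution fixed by the other features. We cut the reward range into bins and design both objects bin by bin. One feature sends a signal by placing mass in a bin, and another reads it through an action whose loss is positive only in that bin. Signals can be switched on and off indefinitely, which lets an optimal policy carry out an exponentially long computation.

Our main result is that optimal control of a superprocess is EXPTIME-complete and needs time $n^{\Omega(k)}$, with no complexity assumption (Theorem 4.5). One action per state is therefore tractable, and two are provably intractable. With a long horizon, hardness persists at $O(k)$ bits of precision (Theorem 4.6). It also extends to disjunctions of goals and to discounted restless bandits (Section 5). These results concern exact and high-precision planning. They do not address constant-factor approximation.

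**Related work.** Whittle (1980) gave a sufficient condition for an index rule to solve a superprocess, studied further by Glazebrook (1982). Whittle's integral bounds the optimal value from above (Brown and Smith, 2013), and Hadfield-Menell and Russell (2015) use this bound to search for optimal actions. Chawla et al. (2024) interpret it through random surrogate values, which is the form we use. Constant-factor approximations are known for finite-horizon and costly-search variants (Ma, 2018; Bowers et al., 2025; Chawla et al., 2025). The strongest published hardness result we know in this family is the NP-hardness of Pandora's box with nonobligatory inspection (Fu et al., 2023).

Higher lower bounds are known when components interact or move on their own. EXPTIME-completeness holds for games on Boolean formulas (Stockmeyer and Chandra, 1979), probabilistic propositional planning (Littman, 1997) and queueing networks (Papadimitriou and Tsitsiklis, 1999). The last paper also proves that restless bandits are PSPACE-hard. Our simulation of machines by games follows this tradition and is routine. The new step is to embed those games in MDPs that do not interact.

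## 2 Background

**Bandit superprocesses.** A superprocess consists of $k\ge2$ finite MDPs, which we call *features*, and a discount factor $\gamma\in(0,1)$. Each state $s$ of a feature has a reward $r(s)\in[0,1]$ and a nonempty set of actions, with transition laws $P(\cdot\mid s,a)$. In the joint state $x=(x_1,\dots,x_k)$, the agent chooses a feature $i$ and an action $a$ of $x_i$. It receives $r(x_i)$, coordinate $i$ is redrawn from $P(\cdot\mid x_i,a)$, and all other coordinates are unchanged. Writing $x'$ for the result, the normalised optimal value is the unique solution of

$$V^*(x)=\max_{i,a}\big\{(1-\gamma)r(x_i)+\gamma\,\mathbb E V^*(x')\big\}.\tag{1}$$

Features are given as explicit tables of rationals in binary. The problem VALUE asks whether $V^*(x)\ge\theta$ for a given $x$ and rational $\theta$. The problem ACTION asks for any maximiser in (1).

**The Whittle integral.** Suppose a single feature can be abandoned at any time for a payoff $M\in[0,1]$. Its value is then the unique solution of

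$$U(s,M)=\max\Big\{M,\ \max_a\big[(1-\gamma)r(s)+\gamma\,\mathbb E\,U(s',M)\big]\Big\}.\tag{2}$$

The Whittle integral at $x$ is $1-\int_0^1\prod_i\partial_MU(x_i,M)\,dM$.

**Machines.** A *machine* is a one-tape Turing machine whose non-halting states are either *existential* or *random*. Each such state has one or two transitions per symbol. A player chooses the transition in existential states, knowing the history. In random states it is drawn uniformly. Let $\mathsf E=\mathrm{DTIME}(2^{O(N)})$, where $N$ is the input length. We use two published results.

**Fact A** (Chandra et al., 1981). *For every $L\in\mathsf E$ there is a machine that stays within $N+2$ cells and halts on every branch, such that $w\in L$ if and only if some strategy accepts $w$ on every branch.*

This is the identity $\mathrm{ASPACE}(N)=\mathsf E$, with universal states read as random states, after tape compression and the addition of a step counter.

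**Fact B** (Goldwasser et al., 2015). *Every language in $\mathsf P$ has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$, whose verifier runs in polynomial time and logarithmic space.*

As usual for space-bounded verifiers, coins and prover messages are read once.

Throughout, $L^\star$ is a fixed language in $\mathsf E$ that is EXPTIME-hard and lies outside $\mathrm{DTIME}(2^N)$. To obtain one, take the tagged union of a padded EXPTIME-complete language and a language supplied by the time hierarchy theorem (Hartmanis and Stearns, 1965).

## 3 Superprocesses from Guard Games

The construction has three stages. We (1) define a game between communicating automata, (2) reduce it to two actions per state, and (3) replace the communication by bins of rewards. Section 4 analyses the result.

**Guard games.** A *guard game* has $k\ge2$ finite automata and a finite set of *signals*, each owned by one automaton. A state $s$ *emits* a set $\sigma(s)$ of signals owned by its automaton, and has a possibly empty list of *moves*. A move $a$ has a nonempty set $\mathrm{Next}(a)$ of successor states and a *guard* $G(a)$, which is a set of signals owned by other automata.

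A *position* lists one state per automaton. A move of one of these states is *enabled* if no signal in its guard is currently emitted. The player picks an enabled move, and that automaton passes to a uniformly random state of $\mathrm{Next}(a)$. A position is *safe* if the player can keep moving forever, whichever successors are drawn. Equivalently, the safe positions form the largest set in which every position has an enabled move with all outcomes in the set.

**Unrolling.** Replace each state $s$ of automaton $i$, with moves $a_1,\dots,a_f$, by states $(s,0),\dots,(s,f)$. Each emits $\sigma(s)$ and two new signals $h_i,h_i'$ owned by $i$.

- For $j<f$, the state $(s,j)$ has two moves. One is $a_{j+1}$, with the same guard and with successors $(s',0)$ for $s'\in\mathrm{Next}(a_{j+1})$. The other is a *skip*, with empty guard and sole successor $(s,j+1)$.
- The state $(s,f)$ has no moves. It has two *exits*, with guards $\{h_{i-1}\}$ and $\{h'_{i-1}\}$ and with $\mathrm{Next}=\emptyset$. Indices are modulo $k$.

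Exits are never enabled, because $h_{i-1}$ and $h'_{i-1}$ are always emitted. They play no part in the game and will be used only in the superprocess.

Unrolling preserves safety in the following sense. A safe original position is safe with all counters at zero, since $a_j$ can be played after $j-1$ skips. Conversely, if an unrolled position is safe, so is the underlying original position. Indeed, only finitely many skips can occur in a row, and deleting them leaves an infinite play of the original game. For the rest of this section, $s$ denotes a state of the unrolled game.

**Binning.** Number all signals $1,\dots,m$. Give signal $u$ the open bin $b_u=(\frac{u-1}m,\frac um)$, with centre $c_u$. Let $d$ bound the number of signals that any automaton *uses*, meaning owns or mentions in a guard. Set

$$\rho=\frac1{2d+2},\qquad \eta=\rho(1-\gamma),\qquad q=\frac{\rho\gamma}{\rho+1-\gamma}\in(0,1).$$

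Let $F_i$ consist of $0$, $1$ and the endpoints of the bins used by automaton $i$. Let $\beta_i$ be uniform on $F_i$, so that each point has mass at least $\rho$. For a set $J$ of signals used by $i$, define

$$\beta_i[J]=\beta_i+\eta\sum_{u\in J}\Big(\delta_{c_u}-\tfrac12\delta_{(u-1)/m}-\tfrac12\delta_{u/m}\Big),$$

where $\delta_z$ is the point mass at $z$. A point of $F_i$ borders at most two bins, so it loses at most $\eta$ and keeps at least $\rho\gamma$. Thus $\beta_i[J]$ is a probability law.

Feature $i$ has two kinds of states, and we attach a law $\mu$ to each.

- Its *live* states are the states $s$ of automaton $i$. They have reward $1$ and law $\mu_s=(1-\gamma)\delta_1+\gamma\,\beta_i[\sigma(s)]$.
- Its *stopped* states are the points $z$ of $F_i$ and the centres $z$ of the bins it uses. There are at most $3d+2$ of them. They are absorbing, with reward $z$ and law $\mu_z=\delta_z$.

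The actions of a live state $s$ are its two moves or its two exits. For such an action $a$, put

$$J(a)=G(a)\cup\bigcup_{s'\in\mathrm{Next}(a)}\big(\sigma(s')\setminus\sigma(s)\big),\qquad \tau_a=\beta_i[\sigma(s)\cup J(a)].$$

Note that $J(a)$ is disjoint from $\sigma(s)$. An exit leads to a stopped state drawn from $\tau_a$. A move leads to a uniform state of $\mathrm{Next}(a)$ with probability $q$, and to the stopped state $z$ with probability

$$\tau_a(z)-\frac{q}{|\mathrm{Next}(a)|}\sum_{s'\in\mathrm{Next}(a)}\mu_{s'}(z).\tag{3}$$

The numbers (3) sum to $1-q$. To see that they are nonnegative, first take a centre $c_u$ charged by some $\mu_{s'}$. Then $u\in\sigma(s)\cup J(a)$, so $\tau_a(c_u)=\eta$, while every $\mu_{s'}(c_u)$ is at most $\gamma\eta$. Next take $z\in F_i$, and write $\beta=\beta_i(z)$. Then $\tau_a(z)\ge\beta-\eta$ and $\mu_{s'}(z)\le\beta+1-\gamma$. The ratio of these two bounds increases with $\beta$ and equals $q$ at $\beta=\rho$.

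This defines the superprocess. Averaging over both live and stopped successors, every action of a live state satisfies

$$\sum_{s'}P(s'\mid s,a)\,\mu_{s'}=\tau_a.\tag{4}$$

We identify positions of the unrolled game with joint states in which all features are live. In the superprocess, both actions of a live state are always available, whatever their guards say.

## 4 Theoretical Results

We first show that optimality enforces the guards, and then derive the lower bounds.

**Independent controllability.** For a joint state $x$, let $Y_1,\dots,Y_k$ be independent with $Y_i\sim\mu_{x_i}$. Define

$$W(x)=\mathbb E\max_iY_i,\qquad Z_i=\max_{l\ne i}Y_l,\qquad U_s(M)=\int\max(y,M)\,d\mu_s(y).$$

The *local slack* and *joint slack* of an action are

$$g_{s,a}(M)=U_s(M)-(1-\gamma)r(s)-\gamma\sum_{s'}P(s'\mid s,a)\,U_{s'}(M),$$

$$\Delta(x;i,a)=W(x)-(1-\gamma)r(x_i)-\gamma\,\mathbb EW(x').$$

The next lemma is our counterpart of the off-diagonal trick. The same computation underlies Whittle's bound.

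**Lemma 4.1.** *We have $\Delta(x;i,a)=\mathbb E\,g_{x_i,a}(Z_i)$. Moreover, $D=W-V^*$ satisfies*

$$D(x)=\min_{i,a}\big\{\Delta(x;i,a)+\gamma\,\mathbb ED(x')\big\},\tag{5}$$

*and the minimisers are exactly the optimal actions.*

*Proof.* Conditioning on $Z_i$ gives $W(x)=\mathbb E\,U_{x_i}(Z_i)$. An action on feature $i$ leaves the law of $Z_i$ unchanged, so $W(x')=\mathbb E\,U_{x_i'}(Z_i)$ for each outcome $x'$. This gives the first claim. Subtracting (1) from $W(x)$ gives the rest. ∎

Thus $D$ is the optimal discounted cost when each action is charged its joint slack. The other features affect this charge only through the law of $Z_i$.

**Guards enforced by rewards.** The bins let us identify the actions that cost nothing.

**Lemma 4.2.** *All joint slacks are nonnegative, and the following hold.*

1. *If all features are live, every enabled move has zero slack, and every other action has slack at least*
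$$\Delta_0=\frac{(\gamma\eta)^2(\gamma^2\rho)^{k-2}}{4m}.$$
2. *If some feature is stopped, some action has zero slack.*

*Proof.* Define

$$\Lambda_u(M)=\tfrac12\max\big(\tfrac{u-1}m,M\big)+\tfrac12\max\big(\tfrac um,M\big)-\max(c_u,M).$$

This function is positive on $b_u$, is zero elsewhere, and equals $1/(4m)$ at $c_u$. For a live state $s$ and $M\in[0,1]$, equation (4) gives

$$g_{s,a}(M)=\gamma\int\max(y,M)\,d\big(\beta_i[\sigma(s)]-\tau_a\big)(y)=\gamma\eta\sum_{u\in J(a)}\Lambda_u(M).\tag{6}$$

At a stopped state $z$, the local slack is $(1-\gamma)\max(M-z,0)$. Both expressions are nonnegative, so joint slacks are nonnegative by Lemma 4.1.

(1) A live law $\mu_s$ charges the bin $b_u$ only if $s$ emits $u$. Hence $Z_i$ can lie in $b_u$ only if an automaton other than $i$ emits $u$. The signals in $J(a)\setminus G(a)$ are owned by $i$, so no other automaton emits them. If $a$ is enabled, none emits a signal of $G(a)$ either, and (6) vanishes at $Z_i$.

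If $a$ is not enabled, some $l\ne i$ emits a signal $u\in G(a)$. Then

$$\Pr(Z_i=c_u)\ \ge\ \mu_{x_l}(c_u)\prod_{j\ne i,l}\mu_{x_j}(0)\ \ge\ \gamma\eta\,(\gamma^2\rho)^{k-2}.$$

Together with (6), this gives slack at least $\Delta_0$.

(2) Let $z^*$ be the largest reward of a stopped feature. If all features are stopped, acting on one with reward $z^*$ has zero slack. Otherwise there is a live feature $i$ such that feature $i-1$ is stopped. If $x_i$ has a skip, that action has $J(a)=\emptyset$ and hence zero slack.

If it has no skip, it has two exits, with $J(a)=\{h_{i-1}\}$ and $J(a)=\{h'_{i-1}\}$. No live feature emits either signal. The variable $Z_i$ equals either $z^*$ or $Y_l$ for a live $l$, so it can enter one of these two bins only by equalling $z^*$. The bins are disjoint, so $z^*$ misses at least one. The corresponding exit has zero slack. ∎

Intuitively, once any feature stops, the others can be wound up around the ring at no cost. Until then, the only way to avoid a loss is to play the game.

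**Theorem 4.3.** *For every guard game, every $\gamma\in(0,1)$ and every position $x$ of the unrolled game, $V^*(x)\le W(x)$, with equality if and only if $x$ is safe. At a safe position, the optimal actions are exactly the enabled moves whose outcomes in the game are all safe.*

*Proof.* Slacks are nonnegative, so $D\ge0$. Call a set of joint states *closed* if each member has a zero-slack action whose outcomes all lie in the set. On a closed set $D=0$, since following those actions costs nothing. By (5), the zero set of $D$ is itself closed.

Let $X$ be the set of joint states with a stopped feature. No action leaves $X$, so $X$ is closed by Lemma 4.2(2). By Lemma 4.2(1), adding the safe positions to $X$ gives another closed set. Hence $D=0$ on $X$ and at every safe position.

Conversely, take a position with $D=0$. It has a zero-slack action after which $D=0$ almost surely. This action is an enabled move, and each of its outcomes in the game has positive probability because $q>0$. So the player can remain forever among positions with $D=0$, and all of them are safe. The description of the optimal actions now follows from (5). ∎

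**The complexity of exact planning.** Guard games can simulate machines. The proof of the next lemma is in the Appendix.

**Lemma 4.4.** *Fix a machine with state set $Q$ and alphabet $\Gamma$. For each $k\ge2$ one can build, in time polynomial in $k$, a guard game with $k$ automata that simulates computations confined to $k$ cells, in the following sense.*

1. *Configurations are encoded by positions. Each step of the machine takes one or three moves. The first move applies the transition, chosen by the player or at random as in the machine. Any remaining moves are forced and deterministic.*
2. *From an accepting configuration the player can move forever. At a rejecting one, no move is enabled.*
3. *Each automaton has at most $4|Q||\Gamma|$ states, has at most $2|Q|$ moves per state, and uses at most $12|Q||\Gamma|$ signals.*

After unrolling and binning, each feature has $O(|Q|^2|\Gamma|)$ states, and we may take $d=12|Q||\Gamma|+4$. Neither bound depends on $k$ or $\gamma$.

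**Theorem 4.5.** *There are absolute constants $n_0$ and $\kappa>0$ with the following property. Fix any rational $\gamma\in(0,1)$ and any $n\ge n_0$. Consider superprocesses with $k$ features, at most $n$ states per feature and at most two actions per state, and let $\ell$ be the input length.*

1. *VALUE is EXPTIME-complete. ACTION is EXPTIME-hard under polynomial-time Turing reductions.*
2. *Both problems can be solved in time $n^{O(k)}\,\mathrm{poly}(\ell)$. No deterministic algorithm solves either in time $n^{\kappa k}\,\mathrm{poly}(\ell)$.*

*Proof.* *Upper bound.* The joint MDP has at most $n^k$ states, and linear programming solves it exactly in time polynomial in its size. This also places VALUE in EXPTIME when $n$ and $\gamma$ are part of the input.

*Hardness of VALUE.* Take the machine of Fact A for $L^\star$, and apply Lemma 4.4 and Section 3. Given a word $w$, let $x$ encode the initial configuration, with all counters zero. Then $x$ is safe if and only if $w\in L^\star$. By Theorem 4.3,

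$$w\in L^\star\iff V^*(x)\ge W(x).\tag{7}$$

The threshold $W(x)$ is computable exactly in polynomial time. All the $Y_i$ lie on a grid of $2m+1=O(k)$ points, and the distribution function of their maximum is the product of theirs.

*Hardness of ACTION.* Use a machine whose first step is an existential choice between the machines of Fact A for $L^\star$ and for its complement. Its initial position is safe. Exactly one of the two choices leads to a safe position, and that choice tells us whether $w\in L^\star$.

Call ACTION at the initial position. By Theorem 4.3 it returns an enabled move with safe outcomes. If the move is a skip, pass to its unique live outcome and call again. After at most $2|Q|k$ skips, the answer is not a skip. It must then be one of the two initial choices. Its outcome is safe in the unrolled game, hence also in the original game, so it is the correct choice.

*The time bound.* Group the tape into blocks of $B$ cells. This gives an equivalent machine with alphabet $\Gamma^B$ and state set $Q\times\{1,\dots,B\}$, working on $k=\lceil(N+2)/B\rceil$ cells. For both machines above, the resulting features have at most $K^B$ states, for an absolute integer $K\ge2$. Set

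$$n_0=K,\qquad B=\lfloor\log_Kn\rfloor,\qquad \kappa=\frac1{4\log_2K}.$$

Since $n\le K^{2B}$, we have $n^{\kappa k}\le K^{2\kappa(N+2+B)}=O(2^{N/2})$. An algorithm with the forbidden running time would therefore decide $L^\star$ in time $2^{N/2}\,\mathrm{poly}(N)$. This contradicts the choice of $L^\star$. ∎

**Finite precision.** For fixed $\gamma$, the gap in (7) can be doubly exponentially small. A longer horizon and a more robust game make it singly exponential.

**Theorem 4.6.** *There are integers $n_1,C,C'$ with the following property. Consider superprocesses with $k$ features, at most $n_1$ states per feature, at most two actions per state, and $\gamma=1-2^{-Ck}$. Computing $V^*(x)$ to additive error $2^{-C'k}$ is EXPTIME-hard, and no deterministic algorithm does so in time $2^{k/2}\,\mathrm{poly}(\ell)$.*

*Proof.* Padding each word of length $N$ with $2^N$ blanks turns $L^\star$ into a language in $\mathsf P$. Apply Fact B, and simulate the verifier with its input head position stored in a counter. Prover bits become existential choices and coins become random choices. After tape compression we obtain a machine on $k=N+2$ cells that always halts within $T=2^{O(k)}$ steps. If $w\in L^\star$, some strategy always accepts. Otherwise every strategy accepts with probability at most $1/2$.

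Build the superprocess, and let $x$ be the initial position. If $w\in L^\star$, then $D(x)=0$ by Theorem 4.3. Suppose $w\notin L^\star$.

A play that has not reached acceptance contains at most $3T$ moves other than skips. An automaton makes at most $2|Q|$ skips before its first such move and after each one. So the play has length at most

$$H=3T+2|Q|(3T+k).$$

Let $\pi$ be a deterministic stationary optimal policy. Run it in the unrolled game, where no feature ever stops, until it selects an action that is not an enabled move. Its existential choices, extended arbitrarily beyond that point, form a strategy for the machine. If it makes $H+1$ enabled moves, that strategy has accepted. So with probability at least $1/2$ it selects a non-enabled action at some time $t\le H$.

A game history of $t$ moves occurs in the superprocess with $q^t$ times its probability in the game. Lemmas 4.1 and 4.2 therefore give

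$$D(x)\ge\tfrac12(\gamma q)^H\Delta_0 .$$

Now $1-q=(1-\gamma)(1+\rho)/(\rho+1-\gamma)\le(2d+3)(1-\gamma)$, and so $1-\gamma q\le(2d+4)2^{-Ck}$. Since $H=2^{O(k)}$ does not depend on $\gamma$, a large enough $C$ gives $(\gamma q)^H\ge1/2$. Also $\rho$ is constant, $\eta=\rho2^{-Ck}$ and $m=O(k)$, so $\Delta_0\ge2^{-O(k)}$.

Choose $C'$ with $2^{-C'k}<\Delta_0/8$. An estimate with this error distinguishes $V^*(x)=W(x)$ from $V^*(x)\le W(x)-\Delta_0/4$. It therefore decides $L^\star$, and both claims follow. ∎

If $1/(1-\gamma)$ is polynomially bounded, depth-first lookahead of polynomial depth computes polynomially many bits of $V^*$ in polynomial space. So unless PSPACE = EXPTIME, Theorem 4.5 needs more than polynomially many bits of precision, and Theorem 4.6 needs a superpolynomial horizon.

## 5 Consequences for Transfer and Bandits

**Tightness of the Whittle integral.** Whittle's condition is sufficient for his integral to equal the optimal value. No condition that is both necessary and sufficient can be checked in polynomial time.

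**Corollary 5.1.** *Deciding whether the Whittle integral equals $V^*(x)$ is EXPTIME-hard.*

*Proof.* Every live state has either a skip or two exits with disjoint bins. By (6), $\min_ag_{s,a}(M)=0$ for every $M\in[0,1]$. Also $U_s(M)\ge M$, so $U_s(M)$ satisfies (2) at live states. At stopped states, $\max(z,M)$ satisfies (2) directly. Hence $U_s(M)=U(s,M)$.

The derivative of $U_s$ is almost everywhere the distribution function of $\mu_s$. The Whittle integral is therefore $1-\int_0^1\Pr(\max_iY_i\le M)\,dM=W(x)$. Now apply (7). ∎

**Unlimited pre-training.** Grimm et al. allow unlimited interaction with the environment before a task is posed. In our reduction for ACTION, the features depend only on the length of $w$, and $w$ itself determines only the start state. Polynomial-size circuits for the optimal policies would thus give polynomial-size circuits for $L^\star$. Unless $\mathrm{EXPTIME}\subseteq\mathsf P/\mathrm{poly}$, no amount of pre-training yields a polynomial-size library from which a polynomial-time rule always acts optimally. This covers generalised policy improvement (Barreto et al., 2017) over any polynomial-size basis whose values can be evaluated efficiently.

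**Conjunctions and disjunctions of goals.** Give each feature an absorbing goal state. Consider maximising $\mathbb E\lambda^T$, where $T$ is the completion time and $\lambda\in(0,1)$ is a fixed rational. If *all* features must reach their goals, the product of the single-feature values solves the Bellman equation. It is then optimal to treat the features one after another. The picture changes if *any one* goal suffices.

**Corollary 5.2.** *For the disjunctive goal task, deciding whether the optimal value is at least a given rational is EXPTIME-complete, even with a constant number of states per feature and two actions per state.*

*Proof.* Membership follows by linear programming. For hardness, take a superprocess from Theorem 4.5 with $\gamma=\lambda/2$. Set

$$\alpha_s=\frac{1-\lambda}{(1-\gamma)(1-\gamma r(s))}.$$

This lies in $(0,1]$ because $(1-\gamma)^2\ge1-\lambda$. Add a goal state to each feature. Action $a$ in state $s$ now does one of three things:

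- It reaches the goal with probability $\alpha_s(1-\gamma)\gamma r(s)/\lambda$.
- It makes its original transition with probability $\alpha_s\gamma/\lambda$.
- It stays at $s$ with probability $(1-\alpha_s)/\lambda$.

These probabilities sum to one. Before any goal is reached, the optimal value $\Phi$ is the unique solution of

$$\Phi(x)=\max_{i,a}\Big\{\alpha_{x_i}\big[(1-\gamma)\gamma r(x_i)+\gamma\,\mathbb E\Phi(x')\big]+(1-\alpha_{x_i})\Phi(x)\Big\},$$

where $x'$ follows the original transition. By (1), $\Phi=\gamma V^*$ solves this equation, with the same maximisers. ∎

**Restless bandits.** In a restless bandit, each arm has an active and a passive transition law, and we take exactly one arm to be active at each step. Papadimitriou and Tsitsiklis (1999) proved PSPACE-hardness under the long-run average criterion. Theorem 4.5 classifies the discounted problem.

**Corollary 5.3.** *For every fixed rational discount factor $\lambda\in(0,1)$, the value threshold problem for restless bandits is EXPTIME-complete, even with a constant number of states per arm.*

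*Proof.* Membership again follows by linear programming. For hardness, take a superprocess from Theorem 4.5 with $\gamma=\lambda^2$, duplicating the action of each stopped state. Each arm stores the state of one feature, the parity of the time, and a mark.

At an even time, the active arm earns $r(s)$ and becomes marked. At the following odd time, the marked arm performs its first action if it is active and its second if it is passive, and then clears its mark. Nothing else earns a reward or changes a feature's state. Two steps thus simulate one step of the superprocess, and the optimal total discounted reward is $V^*(x)/(1-\gamma)$. ∎

## 6 Conclusions

We have shown that bandit superprocesses are EXPTIME-complete, and that the exponential cost of solving them is unavoidable even for constant-size features with two actions per state. Independent controllability reduces the loss of each action to a one-feature calculation. The zero-loss actions can nevertheless encode any guard game, because the features still compete for the agent's time.

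Two questions remain. Our constant $n_0$ comes from a Turing machine, and we have not tried to find the smallest number of states for which hardness holds. The construction also relies on random transitions, so it does not determine the complexity of deterministic superprocesses.

## A Appendix

### A.1 Proof of Lemma 4.4

**States and signals.** Use one automaton per tape cell. Its states are $\mathrm{plain}(v)$, $\mathrm{head}(p,v)$ and $\mathrm{send}(p,v,e)$, for $v\in\Gamma$, $p\in Q$ and $e\in\{\text{left},\text{right}\}$. It owns one signal per state, and each state emits only its own signal. A configuration is encoded by one head cell, with all other cells plain.

A move can require each neighbour to lie in a prescribed set of states, by putting the signals of that neighbour's remaining states in its guard. Missing neighbours at the ends of the tape count as plain, and moves that require them to be anything else are omitted.

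**Moves.**

1. A cell $\mathrm{head}(p,v)$ whose neighbours are both plain applies a transition of the machine. A transition that writes $v'$ and enters $p'$ leads to $\mathrm{head}(p',v')$ if the head stays, and to $\mathrm{send}(p',v',e)$ if it moves in direction $e$. An existential state has one move per transition. A random state has a single move, whose successors are the results of its transitions. An accepting state has a self-loop, and a rejecting state has no move.
2. A cell $\mathrm{plain}(v)$ becomes $\mathrm{head}(p,v)$ if a neighbour is sending $p$ towards it. There is one such move for each $p$ and each side.
3. A cell $\mathrm{send}(p,v,e)$ becomes $\mathrm{plain}(v)$ if its neighbour in direction $e$ is a head cell.

**Correctness.** In an encoded configuration, only rule 1 can apply. If the head stays, the result encodes the next configuration. Otherwise there is one sending cell and no head cell, so only rule 2 applies, at the target cell. The new head then has a sending neighbour, which blocks rule 1, and no plain cell is the target of a sender. So only rule 3 applies, and it produces the next configuration.

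This proves part 1, and part 2 follows from rule 1. For part 3, each automaton has $|\Gamma|(1+3|Q|)\le4|Q||\Gamma|$ states and at most $2|Q|$ moves per state. It uses only its own signals and those of its two neighbours. ∎
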